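\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tauvec}{\pmb{\tau}}
\DeclareMathOperator{\capa}{cap}

\begin{document}

\title{The Price of Uniform Defense in the\\ Stochastic Surveillance Stackelberg Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the stochastic surveillance Stackelberg game, a Markov chain patrol faces an omniscient attacker, and a defense budget is divided among the $n$ nodes of a graph to lengthen the attacks on them. We ask how much can be saved by dividing the budget unevenly. For a fixed target capture probability in $(0,1)$, we show that a uniform defense costs $\Theta(n^{1/2})$ times the optimal budget on the worst strongly connected digraph and $\Theta(n^{1/4})$ times the optimal budget on the worst tree. With any fixed number $q$ of defense levels, these factors become $\Theta(n^{1/(2q)})$ and $\Theta(n^{1/(4q)})$. The latter is also the worst case over all connected undirected graphs when patrols are required to be reversible. The upper bounds come from explicit reweightings of a Markov chain that cap its largest hitting times.
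\end{abstract}

\begin{IEEEkeywords}
Defense placement, hitting times, Markov chains, Stackelberg games, surveillance.
\end{IEEEkeywords}

\section{Introduction}

\subsubsection*{Problem Description \& Motivation}
A site can be protected by a patrol that interrupts attacks and by static defenses that slow them down. John, D\'iaz-Garc\'ia, Duan, Marden, and Bullo~\cite{JDDMB} proposed designing the two together. In their model the patrol is a Markov chain, an attack on node $j$ takes $\tau_j$ time periods, and the defender pays $\sum_j\tau_j$. The reported benefit of choosing the $\tau_j$ unequally is small. For the patrols studied in~\cite{JDDMB}, the best allocation on a complete graph is as even as possible, and a bipartite example gains $4.5\%$ in capture probability over the uniform allocation. A street network in~\cite{RoSSO} gains $5\%$. Since identical defenses are easier to procure, one would like to know whether they are always nearly as good and, if not, how much a few standard grades can recover. This brief answers both questions in terms of the budget needed to reach a given capture probability.

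\subsubsection*{Literature Review}
Patrolling games with an informed attacker and prescribed, node-dependent attack durations are studied in~\cite{BGA,BHKRA}. Duan, Paccagnan, and Bullo~\cite{DPB} analyze Markov chain patrols under a common duration. The durations become decision variables in~\cite{JDDMB}, which treats complete and complete bipartite graphs. For general graphs, \cite{RoSSO} gives a numerical co-optimization method, and~\cite{Lift} improves patrols for given durations by enlarging the state space. To our knowledge, the worst-case cost of uniform durations has not been determined.

Our problem is related to the design of chains with small hitting times~\cite{Kirkland,BK,BM}, which is often restricted to reversible chains for the sake of convexity~\cite{GBS,PAB}. The closest comparison between a maximum and an average that we know of is in~\cite{AWG}, which extends an argument of Peres. It concerns starting nodes under the simple random walk. Here the comparison is over target nodes, and the chain is redesigned for each objective. We use capacities of nonreversible chains~\cite{GL,Slowik}, the reactive flow of transition path theory~\cite{MSV}, and a spanning tree weighting in the manner of Olesker-Taylor and Zanetti~\cite{OZ}.

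\subsubsection*{Contributions}
Fix a target capture probability $\mu\in(0,1)$ and a number $q$ of defense levels, so that $q=1$ is the uniform defense. Keeping an optimal patrol and rounding its durations up to $q$ values loses a factor $O(n^{1/q})$ in budget. We find the correct exponents when the patrol may be changed. We provide: (i) an explicit reweighting that caps the hitting times of any irreducible chain; (ii) a stronger cap for reversible chains; (iii) the worst-case factor $\Theta(n^{1/(2q)})$ on strongly connected digraphs; (iv) the worst-case factor $\Theta(n^{1/(4q)})$ on trees, and on connected undirected graphs with reversible patrols. For unrestricted patrols on general undirected graphs, the exponent lies between these two values, and we do not determine it.

\section{Preliminaries}

Let $\G=(\V,\mathcal{E})$ be a strongly connected digraph with $n\ge2$ nodes and unit travel times. An undirected graph is identified with the digraph that has both orientations of each edge. A \emph{strategy} is an irreducible row-stochastic matrix $P=(p_{xy})$ supported on $\mathcal{E}$. We write $\pi$ for its stationary distribution, $X_t$ for its state at time $t$, and $Pf(x)=\sum_yp_{xy}f(y)$. Let $T_{ij}$ be the first time $t\ge1$ at which $X_t=j$, given $X_0=i$, and put
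\[
m_{ij}=\E[T_{ij}],\qquad t_j=\max_i m_{ij},\qquad S=\sum_j t_j .
\]
Primed symbols refer to a second strategy $P'$.

\subsection{Stackelberg Game}
An \emph{allocation} is a vector $\tauvec$ of positive integer attack durations, and its \emph{budget} is $\sum_j\tau_j$. As in~\cite{JDDMB}, the capture probability of $(P,\tauvec)$ is $\min_{i,j}\Prob(T_{ij}\le\tau_j)$. Reducible matrices give zero, so nothing is lost by excluding them.

Fix $\mu\in(0,1)$, and call $(P,\tauvec)$ \emph{feasible} if its capture probability is at least $\mu$. Let $B^*(\G)$ be the least budget of a feasible pair. Let $B_q(\G)$ be the least budget of a feasible pair in which $\tauvec$ has at most $q$ distinct entries. The \emph{price of $q$ levels} is
\[
\Gamma_q(\G)=B_q(\G)/B^*(\G).
\]
For undirected $\G$, define $\Gamma_q^{\rm rev}(\G)$ by restricting both minima to reversible strategies. Every strategy on a tree is reversible, so there the two prices coincide.

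\begin{lemma}[Attack Durations and Hitting Times]\label{lem:tau}
For every strategy $P$:
\begin{enumerate}
\item[(i)] the capture probability of $(P,\tauvec)$ is at most $\min_j\tau_j/t_j$;
\item[(ii)] if $\hat t_j\ge t_j$ and $\tau_j=\lfloor\hat t_j/(1-\mu)\rfloor$ for all $j$, then $(P,\tauvec)$ is feasible;
\item[(iii)] $t_j\ge1/\pi_j$ for all $j$, and $S\ge n^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
If the capture probability is $p>0$, then $\Prob(T_{ij}>a\tau_j)\le(1-p)^a$ for all integers $a\ge0$, so $m_{ij}\le\tau_j/p$. For (ii), Markov's inequality gives $\Prob(T_{ij}>\tau_j)\le t_j/(\tau_j+1)\le1-\mu$. For (iii), use $m_{jj}=1/\pi_j$ and Cauchy--Schwarz.
\end{proof}

\subsection{Flows and Capacities}
A \emph{flow} is a nonnegative irreducible matrix $F$, supported on $\mathcal{E}$, with $F_x:=\sum_yF_{xy}=\sum_yF_{yx}$ for all $x$. Put $F(A)=\sum_{x\in A}F_x$ and $|F|=F(\V)$. A flow defines the strategy $p_{xy}=F_{xy}/F_x$, with $\pi_x=F_x/|F|$. Every strategy arises from its \emph{stationary flow} $F_{xy}=\pi_xp_{xy}$, which is symmetric exactly when the strategy is reversible. Define
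\[
Lf(x)=\sum_yF_{xy}\bigl(f(x)-f(y)\bigr),\qquad
\D(f)=\frac12\sum_{x,y}F_{xy}\bigl(f(x)-f(y)\bigr)^2,
\]
and let $L^*$ be the corresponding operator for $F^\top$. Then
\begin{equation}\label{eq:L}
\sum_xLf(x)=0,\qquad \sum_xg(x)Lf(x)=\sum_xf(x)L^*g(x),\qquad \sum_xf(x)Lf(x)=\D(f).
\end{equation}
We also use the minimum principle: if $Lf\ge0$ outside a nonempty set $U$, then $f$ attains its minimum on $U$.

Fix a root $r$. An \emph{excursion} is a trajectory from $r$ up to its first return. Its expected number of visits to $x\ne r$ is $F_x/F_r$. For $A\subseteq\V\setminus\{r\}$, let $h_A(x)$ be the probability of reaching $A$ before $r$ from $x$. Thus $h_A=1$ on $A$, $h_A(r)=0$, and $Lh_A=0$ elsewhere. Note that $Lh_A\ge0$ on $A$. Let $h_A^*$ be the same function for $F^\top$. The \emph{capacity} of $A$ is
\[
\capa(A)=-Lh_A(r)=F_r\,\Prob(\text{an excursion visits }A),
\]
which is nondecreasing in $A$. For $k\ne r$, let $R_k=m_{rk}+m_{kr}$ be the commute time. The next lemma collects standard facts; its last part is a level-set argument of Maz'ya's type.

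\begin{lemma}[Capacities and Hitting Times]\label{lem:cap}
For every flow $F$, root $r$, node $k\ne r$, and set $A\subseteq\V\setminus\{r\}$:
\begin{enumerate}
\item[(i)] $\capa(A)=\sum_{x\in A}Lh_A(x)=\D(h_A)$, and $F^\top$ has the same capacities as $F$;
\item[(ii)] $R_k=|F|/\capa(k)$, $\;t_r\le\max_jR_j$, and $t_k\le R_k+t_r$;
\item[(iii)] $F(A)\le t_r\capa(A)$;
\item[(iv)] if $F(A)\le K\capa(A)$ for all such $A$, then $t_r\le2+K\ln\max_jR_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from~\eqref{eq:L} with $f=h_A$ and $g=h_A^*$. Excursions have mean length $|F|/F_r$ and visit $k$ with probability $\capa(k)/F_r$, so Wald's identity gives the formula for $R_k$. The inequalities in (ii) follow from $m_{xz}\le m_{xy}+m_{yz}$. An excursion that enters $A$ has expected remaining length at most $t_r$, which gives (iii).

For (iv), scale $F$ so that $|F|=1$, put $R=\max_jR_j$, and fix $i\ne r$. For $x\ne r$, let $F_xg(x)$ be the expected number of visits to $x$ before reaching $r$ from $i$, counting time zero. Summing the expected decrements of $h_A$ along this trajectory gives
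\[
1\ge h_A(i)=\sum_{x\in A}g(x)Lh_A(x)\ge\capa(A)\min_{x\in A}g(x).
\]
Hence $g\le R$ and $F(\{g>s\})\le K/s$. Therefore $m_{ir}=\int_0^RF(\{g>s\})\,ds\le1+K\ln R$. Finally, $m_{rr}\le1+\max_{i\ne r}m_{ir}$.
\end{proof}

\section{Capping the Hitting Times}\label{sec:cap}
By Lemma~\ref{lem:tau}, the optimal budget is governed by $\sum_jt_j$ and the uniform budget by $n\max_jt_j$. This section converts a strategy with a small sum into one with a small maximum. The constant $C$ and all implied constants in this section are absolute.

\subsection{Reweighting a Flow}
Adding flow to a nonreversible chain can destroy its capacities. For example, adding the reversed cycle to a directed cycle raises the largest hitting time from order $n$ to order $n^2$. The following way of adding flow never loses more than a constant factor in capacity, and it raises the capacities of selected nodes. Put $\phi(M)=\ln(1+M)/M$ and $\phi(0)=1$. For $M>0$,
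\begin{equation}\label{eq:phi}
\frac1{1+M}\le\phi(M)\le\min\{1,\,4M^{-3/4}\},
\end{equation}
where the last bound uses $1+M\le(1+M^{1/4})^4$.

\begin{lemma}[Capacity of the Reweighted Flow]\label{lem:boost}
Given a flow $F$ and a root $r$, let $u$ satisfy $u(r)=0$ and $Lu\ge0$ on $\V\setminus\{r\}$. Let $u^*$ solve $u^*(r)=0$ and $L^*u^*=Lu$ on $\V\setminus\{r\}$. Then $u,u^*\ge0$, and
\begin{equation}\label{eq:boost}
F'_{xy}=F_{xy}\bigl(1+u^*(x)+u(y)\bigr)
\end{equation}
is a flow with
\begin{equation}\label{eq:rows}
F'_x=F_x\bigl(1+u^*(x)+u(x)\bigr)-Lu(x).
\end{equation}
If $A\subseteq\V\setminus\{r\}$, $M\ge0$, and either $u\ge M$ on $A$ or $u^*\ge M$ on $A$, then
\begin{equation}\label{eq:gain}
\capa(A)\le8\,\phi(M)\capa'(A).
\end{equation}
\end{lemma}
\begin{proof}
Nonnegativity follows from the minimum principle. By~\eqref{eq:L}, the equation $L^*u^*=Lu$ also holds at $r$. The row sums of $F'$ are given by~\eqref{eq:rows}, and its column sums are given by the same expression with $L^*u^*$ in place of $Lu$. Hence $F'$ is a flow.

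Transposing $F$ exchanges $u$ with $u^*$ and transposes $F'$. By Lemma~\ref{lem:cap}(i), we may therefore assume that $u\ge M$ on $A$, with $A$ nonempty. Write $h=h_A$, $h^*=h_A^*$, $f=h'_A$, $v=1+u$, and $w_{xy}=u^*(x)+v(y)$.

\emph{Step 1: a variational bound.} This step is a form of the nonreversible Thomson principle~\cite{Slowik}, applied to the reactive flow $\theta_{xy}=(1-h^*(x))F_{xy}h(y)$ of~\cite{MSV}. Its net inflow at $x$ is
\[
\sum_y(\theta_{yx}-\theta_{xy})=(1-h^*(x))Lh(x)+h(x)L^*h^*(x).
\]
This vanishes outside $A\cup\{r\}$ and sums to $\capa(A)$ over $A$. Thus $\sum_{x,y}\theta_{xy}(f(y)-f(x))=\capa(A)$, and the rows $x\in A$ contribute nothing. For $x\notin A\cup\{r\}$ we have $\sum_yF_{xy}w_{xy}(f(y)-f(x))=0$. Set $\lambda_x=h(x)/(u^*(x)+Pv(x))$, so that $\lambda_r=0$. It follows that
\[
\capa(A)=\sum_{x\notin A}(1-h^*(x))\sum_yF_{xy}\bigl(h(y)-\lambda_xw_{xy}\bigr)\bigl(f(y)-f(x)\bigr).
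\]
Since $0\le h^*\le1$, Cauchy--Schwarz and Lemma~\ref{lem:cap}(i) give
\begin{equation}\label{eq:CS}
\capa(A)^2\le2\capa'(A)\sum_{x\notin A}F_xJ_x,\qquad
J_x:=\sum_yp_{xy}\frac{(h(y)-\lambda_xw_{xy})^2}{w_{xy}}.
\end{equation}
For $x\notin A\cup\{r\}$, expanding the square and using $Ph(x)=h(x)$ yields
\begin{equation}\label{eq:J}
J_x=\sum_yp_{xy}\frac{h(y)^2}{u^*(x)+v(y)}-\frac{h(x)^2}{u^*(x)+Pv(x)}.
\end{equation}

\emph{Step 2: removing the dependence on $u^*$.} The minimum principle gives $u\ge Mh$. Hence every point $(h(y),v(y))$ lies in the convex set
\[
\Omega=\{(\eta,\xi):0\le\eta\le1,\ \xi\ge1+M\eta\}.
\]
On $\Omega$, define $\Psi(\eta,\xi)=\eta^2/\xi+\psi(\eta)$, where $\psi(0)=\psi'(0)=0$ and $\psi''(\eta)=2/(1+M\eta)$. The function $\Psi$ is convex and nonincreasing in $\xi$, and $\psi'(1)=2\phi(M)$.

Let $\alpha\ge0$ and $s=\xi/(\alpha+\xi)\in(0,1]$. The second derivative of $\eta^2/(\alpha+\xi)$ in a direction $(a,b)$ is
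\[
\frac{2s}{\xi}\Bigl(a-s\frac{\eta b}{\xi}\Bigr)^2
\le\frac2\xi\Bigl(a-\frac{\eta b}{\xi}\Bigr)^2+\frac{2a^2}{1+M\eta},
\]
because $a-s\eta b/\xi$ lies between $a$ and $a-\eta b/\xi$. The right side is the second derivative of $\Psi$ in that direction. Thus $\Psi-\eta^2/(\alpha+\xi)$ is convex on $\Omega$.

Put $z(y)=\Psi(h(y),v(y))$. For $x\notin A\cup\{r\}$, apply Jensen's inequality with $\alpha=u^*(x)$. Together with~\eqref{eq:J} and $Pv(x)\le v(x)$, it gives
\[
J_x\le Pz(x)-\Psi\bigl(h(x),Pv(x)\bigr)\le Pz(x)-z(x).
\]
The bound $J_r\le Pz(r)-z(r)$ holds as well, since $J_r=\sum_yp_{ry}h(y)^2/v(y)$ and $z(r)=0$.

\emph{Step 3: summation.} By Step 2 and~\eqref{eq:L},
\[
\sum_{x\notin A}F_xJ_x\le-\sum_{x\notin A}Lz(x)=\sum_{x\in A}Lz(x).
\]
For $x\in A$, the tangent plane inequality for $\Psi$ at $(1,v(x))$ gives
\[
Lz(x)\le\Bigl(\frac2{v(x)}+2\phi(M)\Bigr)Lh(x)-\frac{Lu(x)}{v(x)^2}\le4\phi(M)Lh(x),
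\]
where we used $v(x)\ge1+M$ and~\eqref{eq:phi}. Hence $\sum_{x\notin A}F_xJ_x\le4\phi(M)\capa(A)$. Substituting in~\eqref{eq:CS} proves~\eqref{eq:gain}.
\end{proof}

\subsection{General Strategies}
We now choose $u$ to be large at the nodes that are hard to reach.

\begin{theorem}[Hitting Time Cap for General Strategies]\label{thm:general}
Given a strategy $P$, let $r$ minimize $t_j$. There is a strategy $P'$ with the same support such that, for every node $k$,
\[
t'_k\le\min\bigl\{384\,t_r^{1/2}S^{1/2},\ \ 96\,t_k+C\,t_r\ln^3S\bigr\}.
\]
\end{theorem}
\begin{proof}
Let $F$ be the stationary flow and $\rho=(t_rS)^{1/2}$. Then $1/\capa(k)=R_k\le2t_k$. Set $M_k=(R_k/\rho)^{4/3}$ if $k\ne r$ and $R_k>\rho$, and set $M_k=0$ otherwise. Let $\sigma$ be the first time $t\ge0$ at which $X_t=r$, and define
\[
u(x)=\E\Bigl[\max_{0\le t\le\sigma}M_{X_t}\Bigm|X_0=x\Bigr].
\]
Then $u(r)=0$, $u(k)\ge M_k$, and $u\ge Pu$ away from $r$. Let $F'$ be the flow~\eqref{eq:boost} and $P'$ its strategy.

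\emph{Step 1: total flow.} Let $W$ be the largest value of $M_k$ on an excursion of $P$. Since $W=0$ or $W>1$,
\begin{equation}\label{eq:W}
\pi_r\E[W]\le\pi_r\E[W^{3/2}]\le\sum_{k\ne r}\capa(k)M_k^{3/2}\le\sum_{k\ne r}\frac{R_k}{\rho^2}\le\frac2{t_r}.
\end{equation}
Next we use Kac's moment argument. The cube $T_{rr}^3$ is at most six times the number of integer triples $0\le s_1\le s_2\le s_3<T_{rr}$. At any time before its end, an excursion has expected remaining length at most $t_r$. Conditioning at $s_2$ and then at $s_1$ gives $\E[T_{rr}^3]\le6t_r^2/\pi_r$.

For $1\le t<T_{rr}$ we have $u(X_t)\le\E[W\mid X_0,\dots,X_t]$. H\"older's inequality now yields
\[
\sum_x\pi_xu(x)=\pi_r\E\sum_{t=1}^{T_{rr}-1}u(X_t)\le\pi_r\E[T_{rr}W]\le(6t_r^2)^{1/3}(2/t_r)^{2/3}<3.
\]
Let $m(x)=m_{xr}$ for $x\ne r$ and $m(r)=0$, so that $Lm(x)=\pi_x$ for $x\ne r$. By~\eqref{eq:L} and~\eqref{eq:W},
\begin{equation}\label{eq:ustar}
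\sum_x\pi_xu^*(x)=\sum_{x\ne r}m(x)Lu(x)\le-t_rLu(r)=t_r\pi_r\E[W]\le2.
\end{equation}
Summing~\eqref{eq:rows}, we obtain $|F'|\le6$.

\emph{Step 2: commute times.} Lemma~\ref{lem:boost} with $A=\{k\}$ and $M=M_k$, followed by~\eqref{eq:phi}, gives
\begin{equation}\label{eq:commute}
R'_k\le48\,\phi(M_k)R_k\le\min\{96\,t_k,\ 192\rho\}.
\end{equation}
By Lemma~\ref{lem:cap}(ii), every $t'_k$ is at most $384\rho$.

\emph{Step 3: time to reach the root.} Since $S\ge4$, we have $u\le(2S)^{4/3}\le S^2$. By~\eqref{eq:ustar} and Lemma~\ref{lem:tau}(iii), also $u^*(x)\le2/\pi_x\le S^2$. Let $A\subseteq\V\setminus\{r\}$ and $s\ge0$. Lemmas~\ref{lem:cap}(iii) and~\ref{lem:boost} and the monotonicity of capacity give
\[
F(A\cap\{u\ge s\})\le8t_r\phi(s)\capa'(A),
\]
and the same holds for $u^*$. Integrating over $s$ and using~\eqref{eq:rows},
\[
F'(A)\le8t_r\Bigl(1+2\int_0^{S^2}\phi(s)\,ds\Bigr)\capa'(A)=O(t_r\ln^2S)\capa'(A).
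\]
Lemma~\ref{lem:cap}(iv) and~\eqref{eq:commute} imply $t'_r=O(t_r\ln^3S)$. The remaining bound follows from $t'_k\le R'_k+t'_r$.
\end{proof}

The construction requires solving only $O(n)$ linear systems, because $u=\int_0^\infty h_{\{k:M_k>s\}}\,ds$ involves at most $n$ distinct sets.

\subsection{Reversible Strategies}
A symmetric flow is an electrical network with conductances $F_{xy}$, and $1/\capa(k)$ is the effective resistance $\mathcal{R}(k,r)$. We use the following classical facts~\cite[Ch.~2]{LP}. Effective resistance is a metric, and it does not increase when conductances are raised or nodes are merged. The commute time between $x$ and $y$ is $|F|\,\mathcal{R}(x,y)$. Finally, $\capa(A)\le\D(f)$ whenever $f(r)=0$ and $f=1$ on $A$.

For $r\in U$ and $k\notin U$, let $\mathcal{R}(k,U)$ be the resistance with $U$ merged into one node. Then
\begin{equation}\label{eq:shell}
\mathcal{R}(k,r)\le\mathcal{R}(k,U)+\max_{x\in U}\mathcal{R}(x,r).
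\end{equation}
To see this, let $F_yg(x,y)$ be the expected number of visits to $y$ before reaching $r$ from $x$. Then $g$ is symmetric and $g(x,x)=\mathcal{R}(x,r)$. Splitting at the first node $Y$ visited in $U$ gives $g(k,k)=\mathcal{R}(k,U)+\E[g(Y,k)]$, and $g(Y,k)=g(k,Y)\le g(Y,Y)$.

\begin{theorem}[Hitting Time Cap for Reversible Strategies]\label{thm:rev}
Given a reversible strategy $P$, let $r$ minimize $t_j$. There is a reversible strategy $P'$ with the same support such that, for every node $k$,
\[
t'_k\le\min\bigl\{384\,t_r^{1/4}S^{1/2},\ \ 96\,t_k+C\,t_r\ln^3S\bigr\}.
\]
\end{theorem}
\begin{proof}
Let $F$ be the stationary flow, and let $d(x)$ be the distance from $r$ in its support. Give each $x\ne r$ a neighboring \emph{parent} at distance $d(x)-1$. Put $s=\lceil4\sqrt{t_r}\,\rceil\le5\sqrt{t_r}$, $\rho=\sqrt{sS}$, and $A_a=\{x:d(x)>as\}$ for integers $a\ge0$.

\emph{Step 1: an Agmon-type decay estimate.} The function $f=\min\{1,\max\{0,d/s-a\}\}$ vanishes outside $A_a$ and equals one on $A_{a+1}$. It changes by at most $1/s$ along an edge. By Lemma~\ref{lem:cap}(iii),
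\[
F(A_{a+1})\le t_r\D(f)\le t_rF(A_a)/s^2\le F(A_a)/16.
\]
Thus $F(A_a)\le16^{-a}$. Since $\pi_x\ge1/S$, we also get $\Delta:=\max_xd(x)=O(\sqrt{t_r}\ln S)$.

\emph{Step 2: resistances.} Multiply the conductance of each edge that meets $A_0$ by $8^a$, where $a$ is the largest index such that the edge meets $A_a$. The total flow is now at most $1+2\sum_{a\ge1}8^a16^{-a}=3$. For $k\in A_a\setminus A_{a+1}$, the resistance from $k$ to $\V\setminus A_a$ is at most $8^{-a}R_k$, where $R_k\le2t_k$ still refers to $P$.

Call such a node $k$ \emph{slow} if $R_k>4^a\rho$, and add conductance $2^as/\rho$ between each slow node and its parent. This adds at most $\sum_k2sR_k/\rho^2\le4$ to the total flow. Call the resulting flow $H$, so that $|H|\le7$.

Starting from $k\in A_a\setminus A_{a+1}$, follow parents until reaching a node that is outside $A_a$ or is not slow. This uses at most $s$ edges, of total resistance at most $2^{-a}\rho$. A node of $A_a\setminus A_{a+1}$ that is not slow has resistance at most $2^{-a}\rho$ to $\V\setminus A_a$. Hence $\mathcal{R}(k,\V\setminus A_a)\le2^{1-a}\rho$ in $H$. Induction on $a$ with~\eqref{eq:shell} gives $\mathcal{R}(k,r)\le4\rho$ in $H$ for all $k$.

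\emph{Step 3: time to reach the root.} We reinforce the tree of parents in the manner of~\cite{OZ}. For every $x$, add conductance $H_x/\Delta$ to each edge of the parent path $\gamma_x$ from $x$ to $r$. This spreads total flow at most $2H_x$ over the nodes of $\gamma_x$. The resulting flow $F'$ has $|F'|\le21$. No conductance has decreased, so
\[
R'_k\le21\min\{2t_k,\ 4\rho\}.
\]
Lemma~\ref{lem:cap}(ii) gives $t'_k\le168\rho\le384\,t_r^{1/4}S^{1/2}$ for all $k$.

Let $f$ be any function with $f(r)=0$, and let $e_x$ be the sum of its squared increments along $\gamma_x$. By Cauchy--Schwarz, $f^2\le\Delta e_x$ on $\gamma_x$. Therefore
\[
\sum_yF'_yf(y)^2\le\sum_x3H_x\Delta e_x\le3\Delta^2\D'(f).
\]
Taking $f=h'_A$ shows that $F'(A)\le3\Delta^2\capa'(A)$. By Lemma~\ref{lem:cap}(iv), $t'_r=O(t_r\ln^3S)$, and $t'_k\le R'_k+t'_r$ completes the proof.
\end{proof}

\section{The Price of Few Defense Levels}
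We now return to the budget problem. Implied constants in this section may depend on $q$ and $\mu$.

\subsection{Upper Bounds}

\begin{theorem}[Upper Bound for the Price of $q$ Levels]\label{thm:upper}
For every $q\ge1$ there is an $n_0(q)$ such that, for all $\mu\in(0,1)$ and all strongly connected digraphs $\G$ with $n\ge n_0(q)$ nodes,
\[
\Gamma_q(\G)\le\frac{576}{\mu(1-\mu)}\,n^{1/(2q)}.
\]
If $\G$ is also undirected, then
\[
\Gamma_q^{\rm rev}(\G)\le\frac{576}{\mu(1-\mu)}\,n^{1/(4q)}.
\]
\end{theorem}
\begin{proof}
Set $\beta=1/2$ in the first case. In the second case, set $\beta=1/4$ and restrict all strategies, including those defining $B^*$ and $B_q$, to be reversible.

Take a closed walk of length at most $n^2$ through all nodes. In the second case, take the walk around a spanning tree. Its edge counts form a flow whose positive entries are at least one. Cauchy--Schwarz along a path from $r$ to $k$ gives $\capa(k)=\D(h_{\{k\}})\ge1/(2n)$, so this flow has $S\le4n^4$ by Lemma~\ref{lem:cap}(ii). An optimal strategy has $S\le B^*/\mu$ by Lemma~\ref{lem:tau}(i). Let $P$ be whichever of the two has the smaller $S$. It satisfies both bounds.

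Put $\bar t=S/n$ and $\kappa=n^{\beta/q}$, and apply Theorem~\ref{thm:general} or Theorem~\ref{thm:rev} to $P$. We have $t_r\le\bar t$ and $\bar t\ge n$, so $t_r^{\beta}S^{1/2}\le n^{\beta}\bar t$ in both cases. Choose $n_0(q)$ so that $C\ln^3(4n^4)\le192\kappa$ for $n\ge n_0(q)$. Then
\[
t'_k\le\min\{384\,\kappa^q\bar t,\ \ 96\,t_k+192\,\kappa\bar t\}.
\]
Round $t'_k$ up to the nearest of the $q$ values $384\,\kappa^i\bar t$, $1\le i\le q$, and call the result $\hat t_k$. If $t'_k$ exceeds the lowest value, the second bound gives $t'_k\le192\,t_k$, so $\hat t_k\le192\,\kappa t_k$. Hence $\sum_k\hat t_k\le576\,\kappa S$. By Lemma~\ref{lem:tau}(ii), $B_q\le576\,\kappa S/(1-\mu)$, and $S\le B^*/\mu$.
\end{proof}

\subsection{Digraphs}
To match these bounds, we build graphs with $q+1$ classes of nodes that need very different durations. Two classes must then share a level.

\begin{lemma}[Cost of a Shared Level]\label{lem:count}
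Let $a,b>0$ and $\kappa\ge1$. Suppose that for each $i=0,\dots,q$, at least $a\kappa^{-i}$ entries of $\tauvec$ are at least $b\kappa^i$. If $\tauvec$ has at most $q$ distinct entries, then its budget is at least $ab\kappa$.
\end{lemma}
\begin{proof}
Let $v_i$ be the $\lceil a\kappa^{-i}\rceil$-th largest entry, counted with multiplicity, so that $v_i\ge b\kappa^i$. There are $i<j$ with $v_i=v_j$. The budget is at least $a\kappa^{-i}v_i\ge ab\kappa^{j-i}$.
\end{proof}

\begin{theorem}[Price of $q$ Levels on Digraphs]\label{thm:digraph}
For fixed $q\ge1$ and $\mu\in(0,1)$, the maximum of $\Gamma_q$ over strongly connected digraphs with $n$ nodes is $\Theta(n^{1/(2q)})$.
\end{theorem}
\begin{proof}
Only the lower bound remains. For large $n$, let $\kappa\ge2$ be the largest integer with $5\kappa^{2q}\le n$, and put $N=\kappa^{2q}=\Theta(n)$. For each $i=0,\dots,q$, attach to a root $r$ a directed \emph{corridor} through $\ell_i=\kappa^{2i}$ new nodes. Its last node has edges to $k_i=N\kappa^{-i}$ \emph{rooms}, and each room has a single outgoing edge, which leads to $r$. This uses at most $5N$ nodes. Increase $k_0$ until there are exactly $n$.

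Send flow $\kappa^{-i}$ around the cycle through each room of class $i$. Then $|F|=\sum_ik_i\kappa^{-i}(\ell_i+2)=O(n)$. Every excursion is a simple cycle, so $t_r\le N+2$ and $\capa(x)=F_x$ for $x\ne r$. Corridor nodes have $F_x\ge1$. By Lemma~\ref{lem:cap}(ii), they have $t_x=O(n)$, and rooms of class $i$ have $t_x=O(n\kappa^i)$. Thus $S=O(n^2)$, and Lemma~\ref{lem:tau}(ii) gives $B^*=O(n^2)$.

Now take any strategy. Each node of corridor $i$ has stationary probability equal to that of all its rooms together, so this probability is at most $1/\ell_i$. At least $k_i/2$ of these rooms therefore satisfy
\[
t_x\ge1/\pi_x\ge k_i\ell_i/2\ge N\kappa^i/2.
\]
Lemmas~\ref{lem:tau}(i) and~\ref{lem:count}, with $a=N/2$ and $b=\mu N/2$, give $B_q\ge\mu N^2\kappa/4$. Hence $\Gamma_q=\Omega(\kappa)$.
\end{proof}

\subsection{Trees and Undirected Graphs}

\begin{theorem}[Price of $q$ Levels on Trees and for Reversible Strategies]\label{thm:tree}
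For fixed $q\ge1$ and $\mu\in(0,1)$, the maximum of $\Gamma_q$ over trees with $n$ nodes is $\Theta(n^{1/(4q)})$. So is the maximum of $\Gamma_q^{\rm rev}$ over connected undirected graphs with $n$ nodes.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:upper}, it suffices to prove the lower bound for trees. For large $n$, let $\kappa\ge4$ be the largest integer with $3\kappa^{4q}\le n$, and put $N=\kappa^{4q}=\Theta(n)$. For each $i=0,\dots,q$, attach to a root $r$ a set of $k_i=N\kappa^{-3i}$ paths, called \emph{legs}, with $\ell_i=\kappa^{2i}$ edges each. This uses at most $3N$ nodes. Increase $k_0$ until there are exactly $n$.

Give the edges of class $i$ conductance $\kappa^i$, so that $|F|=O(n)$. Within a leg the patrol is a simple random walk, and hence $t_r\le1+\ell_q^2=1+N$. Class $i$ has $O(n\kappa^{-i})$ nodes. Each has resistance at most $\kappa^i$ to $r$, and so has $t_x=O(n\kappa^i)$. Again $S=O(n^2)$ and $B^*=O(n^2)$.

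Now take any strategy. Its stationary flow is symmetric, with conductances summing to $1/2$. At least $k_i/2$ legs of class $i$ have total conductance at most $1/k_i$. Call a node \emph{remote} if it lies in such a leg at distance at least $\ell_i/2$ from $r$. By Cauchy--Schwarz, a remote node has resistance at least $k_i\ell_i^2/4\ge N\kappa^i/4$ to $r$.

If $x$ and $y$ are remote nodes in different legs of class $i$, then $t_x+t_y\ge\mathcal{R}(x,y)\ge N\kappa^i/2$. Hence $t_x\ge N\kappa^i/4$ for all remote nodes of this class, except possibly those in one leg. Since $k_i\ge4$, the number of such nodes is at least
\[
(k_i/2-1)\,\ell_i/2\ge N\kappa^{-i}/8.
\]
Lemmas~\ref{lem:tau}(i) and~\ref{lem:count} give $B_q\ge\mu N^2\kappa/32$, so $\Gamma_q=\Omega(\kappa)$.
\end{proof}

The constructions with $q=1$ also separate capture probabilities at equal budget. On either graph, every strategy has a node with $t_x=\Omega(n\kappa)$, while a uniform allocation of budget at most $B^*$ has $\tau_x=O(n)$. By Lemma~\ref{lem:tau}(i), its capture probability is $O(n^{-1/2})$ on the digraph and $O(n^{-1/4})$ on the tree. The optimal allocation attains the constant $\mu$.

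\section{Numerical Example}
Take $\mu=1/2$ and the digraph of Theorem~\ref{thm:digraph} with $q=1$ and $\kappa=100$, without enlarging $k_0$. It has $n=20\,102$ nodes, including $10^4$ near rooms and $100$ far rooms. The flow in the proof has $|F|=40\,002$ and $t_r\le10\,002$. By Lemmas~\ref{lem:tau} and~\ref{lem:cap}, it is feasible to assign $8\,020\,404$ to each far room and $100\,008$ to every other node. The budget is below $2.81\times10^9$.

Near rooms lie on cycles of length $3$ and far rooms on cycles of length $10\,002$. Under any strategy, some room therefore has
\[
t_x\ge1/\pi_x\ge3\cdot10^4+10\,002\cdot100=1\,030\,200.
\]
Spreading the same budget uniformly thus yields a capture probability below $0.14$. To reach $1/2$, a uniform defense needs a budget above $1.03\times10^{10}$.

By comparison, the simple random walk on a complete or complete bipartite graph has $t_j\le2n$ for all $j$. Lemma~\ref{lem:tau} then gives $\Gamma_1\le2/(\mu(1-\mu))$, so the price stays bounded on the graphs treated in~\cite{JDDMB}.

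\section{Conclusions}
For a fixed target capture probability in $(0,1)$ and a fixed number $q$ of defense levels, we determined the worst-case increase in budget up to constant factors. It is $\Theta(n^{1/(2q)})$ on strongly connected digraphs, and it is $\Theta(n^{1/(4q)})$ on trees and for reversible patrols on undirected graphs. In both settings, allowing a second level halves the exponent. It remains open whether the exponent $1/(4q)$ holds for nonreversible patrols on all undirected graphs. We have also not determined the sharp dependence on $\mu$ as it tends to $0$ or $1$.

\begin{thebibliography}{99}

\bibitem{JDDMB} Y.~John, G.~D\'iaz-Garc\'ia, X.~Duan, J.~R. Marden, and F.~Bullo. A stochastic surveillance Stackelberg game: Co-optimizing defense placement and patrol strategy. arXiv:2308.14714, 2023.

\bibitem{RoSSO} Y.~John, C.~Hughes, G.~D\'iaz-Garc\'ia, J.~R. Marden, and F.~Bullo. RoSSO: A high-performance Python package for robotic surveillance strategy optimization using JAX. arXiv:2309.08742, 2023.

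\bibitem{BGA} N.~Basilico, N.~Gatti, and F.~Amigoni. Patrolling security games: Definition and algorithms for solving large instances with single patroller and single intruder. \emph{Artificial Intelligence}, 184--185:78--123, 2012.

\bibitem{BHKRA} T.~Br\'azdil, P.~Hlin\v{e}n\'y, A.~Ku\v{c}era, V.~\v{R}eh\'ak, and M.~Abaffy. Strategy synthesis in adversarial patrolling games. arXiv:1507.03407, 2015.

\bibitem{DPB} X.~Duan, D.~Paccagnan, and F.~Bullo. Stochastic strategies for robotic surveillance as Stackelberg games. \emph{IEEE Transactions on Control of Network Systems}, 8(2):769--780, 2021.

\bibitem{Lift} Y.~John, G.~D\'iaz-Garc\'ia, J.~R. Marden, and F.~Bullo. Deceptive stochastic patrolling via Markov chain lifting. arXiv:2610.10903, 2026.

\bibitem{Kirkland} S.~Kirkland. Fastest expected time to mixing for a Markov chain on a directed graph. \emph{Linear Algebra and its Applications}, 433:1988--1996, 2010.

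\bibitem{BK} J.~Breen and S.~Kirkland. Minimising the largest mean first passage time of a Markov chain: The influence of directed graphs. \emph{Linear Algebra and its Applications}, 520:306--334, 2017.

\bibitem{BM} V.~Borkar and L.~Miclo. On the fastest finite Markov processes. arXiv:1608.07958, 2016.

\bibitem{GBS} A.~Ghosh, S.~Boyd, and A.~Saberi. Minimizing effective resistance of a graph. \emph{SIAM Review}, 50(1):37--66, 2008.

\bibitem{PAB} R.~Patel, P.~Agharkar, and F.~Bullo. Robotic surveillance and Markov chains with minimal weighted Kemeny constant. \emph{IEEE Transactions on Automatic Control}, 60(12):3156--3167, 2015.

\bibitem{AWG} F.~Adriaens, H.~Wang, and A.~Gionis. Minimizing hitting time between disparate groups with shortcut edges. In \emph{ACM SIGKDD Conference on Knowledge Discovery and Data Mining}, 2023. arXiv:2306.03571.

\bibitem{GL} A.~Gaudilli\`ere and C.~Landim. A Dirichlet principle for non reversible Markov chains and some recurrence theorems. \emph{Probability Theory and Related Fields}, 158:55--89, 2014.

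\bibitem{Slowik} M.~Slowik. A note on variational representations of capacities for reversible and non-reversible Markov chains. Preprint, 2012.

\bibitem{MSV} P.~Metzner, C.~Sch\"utte, and E.~Vanden-Eijnden. Transition path theory for Markov jump processes. \emph{Multiscale Modeling \& Simulation}, 7(3):1192--1219, 2009.

\bibitem{OZ} S.~Olesker-Taylor and L.~Zanetti. Geometric bounds on the fastest mixing Markov chain. arXiv:2111.05816, 2021.

\bibitem{LP} R.~Lyons and Y.~Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.

\end{thebibliography}

\end{document}
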